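# The size of an exponential family of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an e-geodesic of Markov kernels on $N$ states can be, and how large the Fisher volume of a $d$-dimensional exponential family can be. The answers are $N^{\Theta(\log N)}$ and, for $d\le N^{1-\delta}$, $N^{\Theta(d\log N)}$. For reversible chains the volume is at most $N^{O(d)}$. The upper bounds come from a non-asymptotic covering theorem for the divergence rate. In the same range of $d$, we also show that the largest minimax redundancy of such a family is $\frac d2\log n+\Theta(d\log^2N)$ at every block length $n\ge N$.

## 1 Introduction

Markov kernels $w_\theta$, $\theta\in\mathbb R^d$, on a set of $N$ states form an exponential family in the sense of Nagaoka [1] if

$$\log w_\theta(y|x)=C(x,y)+\sum_{i=1}^d\theta^iF_i(x,y)+\kappa_\theta(y)-\kappa_\theta(x)-\psi(\theta). \tag{1}$$

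The Fisher metric of the family is the Hessian of $\psi$. Its total volume is the normalizing constant of the Jeffreys prior, and for $d=1$ it is the length of an e-geodesic. The aim of this paper is to find how large this volume can be when $C$ and the $F_i$ are arbitrary.

An m-geodesic has length at most $\pi$, and an e-geodesic of distributions on $N$ points has length at most $\pi(N-1)$. For Markov chains it is less clear what to expect. The family (1) is specified by only $O(dN^2)$ numbers, but the role of the $N$ points is played by the cycles of the transition graph, and there can be more than $(N-1)!$ of these. We show that the answer is quasi-polynomial in $N$, and that the same quantity governs covering numbers and universal coding, uniformly over the whole parameter space. Superpolynomial growth requires irreversibility. We also show that the analogous bound for the path of the stationary distribution would separate the permanent from the determinant.

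The families (1) have been studied in [1, 2, 3], among other papers. The logarithm of the Fisher volume appears in the constant term of the redundancy expansions of Clarke and Barron [4] and Rissanen [5]. These expansions concern a fixed family with a compact parameter set, and do not say how large that term can be. Non-asymptotic bounds for large state spaces are given in [6] for the full Markov model. The closest results we know concern i.i.d. families, whose volume is, up to normalization, the expected number of positive zeros of a random fewnomial system. Bürgisser, Ergür, Telek and Tonelli-Cueto [7, 8] bound that number by a polynomial in the number of monomials, and [8] divides the parameter space according to the dominant monomial. We use a division in the same spirit. A count in terms of cycles would be exponential, however, and a Perron root is not a sum of monomials. We know of no earlier estimate of the extremal volume for Markov chains.

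The combinatorial input comes from parametric shortest paths. The count in Section 3 is Gusfield's halving argument [9]; see [12, 13] for several parameters. Section 6 uses the graphs of Carstensen [10] and Mulmuley and Shah [11]. We claim no novelty for these ingredients. The main new step is Theorem 2, which turns a count of linear pieces into a bound for the smooth family at every resolution.

## 2 Definitions and an example

Let $(\mathcal X,\mathcal E)$ be a strongly connected directed graph with $N=|\mathcal X|\ge2$. A *cycle* means a simple directed cycle, loops included. Let $\mathcal W$ be the set of Markov kernels with support $\mathcal E$, and let $\mathcal F=\mathbb R^{\mathcal E}$ with the standard inner product. For $w\in\mathcal W$ we write $p_w$ for the stationary distribution, $Q_w(x,y)=p_w(x)w(y|x)$ for the pair distribution, and $p_w^{(n)}$ for the law of $n$ consecutive symbols of the stationary chain. The divergence rate is
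$$D(w|v)=\sum_{(x,y)\in\mathcal E}Q_w(x,y)\log\frac{w(y|x)}{v(y|x)} .$$

We use the following facts from [1]. Each $f\in\mathcal F$ determines a unique $w=\Delta(f)\in\mathcal W$ of the form
$$\log w(y|x)=f(x,y)+\kappa(y)-\kappa(x)-\Psi(f),$$
where $e^{\Psi(f)}$ is the Perron root of the matrix with entries $e^{f(x,y)}$ on $\mathcal E$ and $0$ elsewhere. The map $\Delta$ induces a diffeomorphism onto $\mathcal W$ from the quotient of $\mathcal F$ by the constants and the functions $\kappa(y)-\kappa(x)$. Moreover $\nabla\Psi(f)=Q_{\Delta(f)}$. Since the two marginals of $Q_w$ agree,

$$D(w|\Delta(f))-D(w|\Delta(f'))=\langle Q_w,f'-f\rangle+\Psi(f)-\Psi(f'). \tag{2}$$

A $d$-dimensional exponential family is a set
$$M=\{w_\theta=\Delta(f_\theta)\mid\theta\in\mathbb R^d\},\qquad f_\theta=C+\sum_i\theta^iF_i,$$
where the $F_i$ are linearly independent in the above quotient. Thus $d\le N^2$, and we assume $d\ge1$. We measure the size of $M$ in three ways.

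- The *volume* is $V(M)=\int_{\mathbb R^d}\sqrt{\det[\partial_i\partial_j\psi]}\,d\theta$, where $\psi(\theta)=\Psi(f_\theta)$.
- The *covering number* $\mathcal N(M,\varepsilon)$ is the least size of a set of centres $v\in\mathcal W$ such that every $w\in M$ has $D(w|v)\le\varepsilon$ for some centre.
- The *minimax redundancy* is $R_n(M)=\inf_q\sup_{w\in M}D(p_w^{(n)}|q)$. Here $q$ ranges over distributions on $\mathcal X^n$, and $D$ is the ordinary divergence.

**Example 1.** Let $w_t(y|x)=p_t(y)\propto e^{C(y)+tF(y)}$ on $\{1,\dots,N\}$, with $F$ nondecreasing. Each $u_k=p_t(k)/p_t(\{k,\dots,N\})$ is monotone in $t$, and the Fisher information is
$$\sum_{k<N}p_t(\{k,\dots,N\})\frac{\dot u_k^2}{u_k(1-u_k)} .$$
Hence $V(M)\le\pi(N-1)$. This value is approached for $F(y)=y$ and $C(y)=-\beta y^2$ as $\beta\to\infty$, when the curve passes near each vertex of the simplex in turn.

For comparison, along an m-geodesic $Q_t=(1-t)Q_0+tQ_1$ in $\mathcal W$ the Fisher information is at most $\sum_e\dot Q_t(e)^2/Q_t(e)\le1/(t(1-t))$. Its length is therefore at most $\pi$.

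## 3 Reduced representations

Call $\ell\in\mathcal F$ *reduced* if $\ell\ge0$ and $\ell$ vanishes on all edges of some cycle. An *atlas* of $M$ is a collection of affine subspaces of $\mathcal F$, each of dimension at most $d$, such that every $w\in M$ equals $\Delta(-\ell)$ for a reduced $\ell$ lying in one of them.

We shall use a standard count.

**Lemma 1.** *Let $a_1,\dots,a_H$ be affine functions on a space of dimension at most $d$. Then the set $\{j\mid a_j(\theta)\ge0\}$ takes at most $(H+1)^d$ values.*

*Proof.* Choose one point for each value, and add a small positive constant to every $a_j$. The chosen points then lie in distinct open regions of an arrangement of at most $H$ hyperplanes. There are at most $\sum_{i\le d}\binom Hi\le(H+1)^d$ such regions. ∎

**Theorem 1.** *Every $d$-dimensional exponential family $M$ has an atlas of size at most $K$, where*

1. *$K=N^{5d(\log_2N+3)}$ in general;*
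2. *$K=N^2$ if all members of $M$ are reversible;*
3. *$K=(N^{16}B)^d$ if the $F_i$ take integer values in $[-B,B]$.*

*Proof.* (1) Let $\mu_k(x,y)$ be the largest sum of $f_\theta$ along a walk of $k$ edges from $x$ to $y$. Terms for which there is no such walk are omitted below. Put
$$\mu=\max_{1\le k\le N,\ x}\frac{\mu_k(x,x)}k,\qquad h(x)=\max_{0\le k<N,\ y}\{\mu_k(x,y)-k\mu\}.$$
Then $\mu$ is the largest mean of $f_\theta$ on a cycle. Removing cycles from a walk does not decrease its sum of $f_\theta-\mu$, so $h(x)$ is the largest such sum over all walks starting at $x$. It follows that
$$\ell(x,y)=\mu-f_\theta(x,y)+h(x)-h(y)\ge0 .$$
The sum of $\ell$ over an optimal cycle is zero. Thus $\ell$ is reduced, and $\Delta(-\ell)=w_\theta$. It remains to divide $\mathbb R^d$ into at most $K$ sets on each of which $\mu$ and $h$ agree with affine functions of $\theta$.

Consider $s$ groups of at most $r$ affine functions each, with $sr^2\le N^5$. Apply Lemma 1 to the differences within groups. This divides $\mathbb R^d$ into at most $N^{5d}$ sets, on each of which the maximum of every group is a fixed member of that group.

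The functions $\mu_0$ and $\mu_1$ are affine, and
$$\mu_k(x,y)=\max_z\{\mu_{\lfloor k/2\rfloor}(x,z)+\mu_{\lceil k/2\rceil}(z,y)\}.$$
Suppose that all $\mu_k$ with $k\le\min(2^j,N)$ are affine on a given set. One subdivision with $(s,r)=(N^3,N)$ makes all $\mu_k$ with $k\le\min(2^{j+1},N)$ affine on each part. After $\lceil\log_2N\rceil$ rounds this holds for all $k\le N$. Two more rounds, with $(s,r)=(1,N^2)$ and $(N,N^2)$, make $\mu$ and $h$ affine.

(2) If $w$ is reversible, the function $\log w(y|x)+\frac12\log p_w(x)-\frac12\log p_w(y)$ is symmetric and is mapped to $w$ by $\Delta$. Applying this at $\theta=0$ and at the unit vectors, we may take $C$ and the $F_i$ symmetric. Then $\ell=\max_ef_\theta(e)-f_\theta$ vanishes on an edge and its reverse, so it is reduced. It is affine in $\theta$ once the maximizing edge is fixed.

(3) The sum of all $\mu_k(x,y)$ with $1\le k\le N$ is a maximum of affine functions whose gradients are integer points of $[-N^4B,N^4B]^d$. It is therefore affine on each of at most $(N^6B)^d$ convex sets covering $\mathbb R^d$. Every summand is convex, so every summand is affine on these sets too. The last two rounds of part (1) finish the proof. ∎

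## 4 Covering by divergence balls

**Theorem 2.** *If $M$ has an atlas of size $K$, then for all $0<\varepsilon\le1$,*
$$\mathcal N(M,\varepsilon)\le K N^{11d}\varepsilon^{-d/2}.$$

Within one member of the atlas, the Fisher metric may still vary on many scales, and the chains may mix arbitrarily slowly. We therefore work only with first derivatives of $\Psi$, which the next lemma controls.

**Lemma 2.** *If $\ell$ is reduced and $w=\Delta(-\ell)$, then $Q_w(e)\le N\exp(-\ell(e)/N)$ for every edge $e$.*

*Proof.* The product of $w$ along a cycle $c$ is
$$\exp\Big(-\sum_{e'\in c}\ell(e')-|c|\,\Psi(-\ell)\Big).$$
Applying this to a cycle on which $\ell$ vanishes gives $\Psi(-\ell)\ge0$. Hence the product is at most $\exp(-\ell(e))$ for every cycle through $e$. Every such cycle therefore meets the set $\mathcal B$ of edges with transition probability at most $\tau=\exp(-\ell(e)/N)$.

Being a nonnegative circulation, $Q_w$ is a nonnegative combination of indicator functions of cycles. Consequently
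$$Q_w(e)\le Q_w(\mathcal B)\le\sum_xp_w(x)N\tau=N\tau. \qquad\blacksquare$$

Fix $\varepsilon\in(0,1]$ and put $J=N\log(4N^4/\varepsilon)$. For a reduced $\ell$ and $w=\Delta(-\ell)$, write $\hat\ell=\min(\ell,J)$ and $\hat w=\Delta(-\hat\ell)$.

**Lemma 3.** $D(w|\hat w)\le\varepsilon/4$.

*Proof.* By (2) and $\hat\ell\le\ell$, we have $D(w|\hat w)\le\Psi(-\hat\ell)-\Psi(-\ell)$. The functions $\ell_s=\min(\ell,s)$, $s\ge J$, are reduced. Apart from finitely many $s$, Lemma 2 gives
$$-\frac d{ds}\Psi(-\ell_s)=\sum_{e:\,\ell(e)>s}Q_{\Delta(-\ell_s)}(e)\le N^3e^{-s/N}.$$
The integral of the right side over $[J,\infty)$ is $\varepsilon/4$. ∎

The next lemma quantizes a combination of a coordinate and its dual coordinate. This device goes back to Dudley's approximation of convex bodies [14].

**Lemma 4.** *The region*
$$\Omega=\{(y,\xi)\mid0\le y<J,\ |\xi|\le N^3e^{-y/N}\}$$
*can be divided into at most $10N^3\varepsilon^{-1/2}$ parts such that any two points of one part satisfy*
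$$(\xi-\xi')(y'-y)\le\frac{\varepsilon}{2d}.$$

*Proof.* On the strip $jN\le y<(j+1)N$ we have $|\xi|\le a_j=N^3e^{-j}$. Put $\lambda=\sqrt{N/(2a_j)}$ and $u=\lambda\xi-y/\lambda$. Then $u$ ranges over an interval of length at most $2\sqrt2N^2e^{-j/2}$. The inequality $ab\le(a+b)^2/4$ gives
$$(\xi-\xi')(y'-y)\le(u-u')^2/4 .$$
So it suffices to cut the range of $u$ into intervals of length $\sqrt{2\varepsilon/d}$. The total number of parts is at most
$$\lceil J/N\rceil+2N^2\sqrt{d/\varepsilon}\sum_{j\ge0}e^{-j/2}\le4N^2\varepsilon^{-1/2}+6N^2\sqrt{d/\varepsilon}.$$
Finally $d\le N^2$. ∎

*Proof of Theorem 2.* For each $w\in M$ fix a member $\mathcal A$ of the atlas and a reduced $\ell\in\mathcal A$ with $w=\Delta(-\ell)$. We classify the members of $M$ first by $\mathcal A$, and then by three further pieces of data.

*The truncated edges.* Record $T=\{e\mid\ell(e)\ge J\}$. By Lemma 1 there are at most $(N^2+1)^d$ possibilities for each $\mathcal A$. Given $\mathcal A$ and $T$, the function $\hat\ell$ lies in a fixed affine space, obtained from $\mathcal A$ by setting the coordinates in $T$ equal to $J$. Let $U$ be its direction space and $r=\dim U\le d$. The coordinate functionals $b_e:u\mapsto u(e)$ span $U^*$, and $b_e=0$ for $e\in T$.

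*A basis of edges.* Record a set $S$ of $r$ edges maximizing
$$|\det(b_e)_{e\in S}|\prod_{e\in S}\exp(-\ell(e)/N),$$
where determinants refer to a fixed basis of $U$. If $r=0$, take $S=\emptyset$. There are at most $N^{2d}$ possibilities. The maximum is positive, so $(b_e)_{e\in S}$ is a basis of $U^*$ and $S\cap T=\emptyset$.

Write $b_{e'}=\sum_{e\in S}\alpha_{e'e}b_e$ for every edge $e'$. The coefficients depend only on $\mathcal A,T,S$. Cramer's rule and the maximality of $S$ give
$$|\alpha_{e'e}|\le\exp\big((\ell(e')-\ell(e))/N\big).$$
For $e\in S$ define
$$y_e=\ell(e),\qquad \xi_e=\sum_{e'\in\mathcal E}Q_w(e')\,\alpha_{e'e}.$$
By Lemma 2, each term of this sum has absolute value at most $N\exp(-y_e/N)$. Hence $(y_e,\xi_e)\in\Omega$. By construction,

$$\langle Q_w,u\rangle=\sum_{e\in S}\xi_e\,u(e)\qquad(u\in U). \tag{3}$$

*The parts of $\Omega$.* For each $e\in S$, record the part in Lemma 4 that contains $(y_e,\xi_e)$.

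Now let $w,w'\in M$ have the same records. Then $\hat\ell'-\hat\ell\in U$. Adding two instances of (2) cancels the values of $\Psi$, and (3) gives
$$\begin{aligned}
D(w|\hat w')+D(w'|\hat w)&=D(w|\hat w)+D(w'|\hat w')+\langle Q_w-Q_{w'},\hat\ell'-\hat\ell\rangle\\
&\le\frac\varepsilon2+\sum_{e\in S}(\xi_e-\xi'_e)(y'_e-y_e)\le\varepsilon .
\end{aligned}$$
Thus the single centre $\hat w'$ serves the whole class of $w'$. The number of classes is at most
$$K(N^2+1)^dN^{2d}(10N^3)^d\varepsilon^{-d/2}\le KN^{11d}\varepsilon^{-d/2}. \qquad\blacksquare$$

## 5 Volume and redundancy

**Lemma 5.** *For all $n\ge1$ and $\varepsilon>0$,*

$$R_n(M)\le\log\mathcal N(M,\varepsilon)+\log N+(n-1)\varepsilon. \tag{4}$$

*Moreover,*
$$V(M)\le6^d\liminf_{\varepsilon\to0}\varepsilon^{d/2}\mathcal N(M,\varepsilon).$$

*Proof.* For a centre $v$, let $q_v$ be the law of the chain $v$ started from the uniform distribution. By stationarity of $p_w^{(n)}$,
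$$D(p_w^{(n)}|q_v)\le\log N+(n-1)D(w|v).$$
The uniform mixture of the $q_v$ gives (4).

For the volume, fix a compact set $M_0\subset M$. Uniformly for $w\in M_0$, the condition $D(w|v)\le\varepsilon$ forces $v\to w$ as $\varepsilon\to0$. In that limit $D(w|v)=(\frac12+o(1))\|v-w\|_w^2$, where $\|\cdot\|_w$ is the Fisher norm. Two points of $M_0$ served by the same centre are therefore at distance at most $(2+o(1))\sqrt{2\varepsilon}$.

Now $M$ is an embedded submanifold of $\mathcal W$, and the Euclidean unit ball has volume at most $2^d$. So for small $\varepsilon$, each centre serves a part of $M_0$ of volume at most $6^d\varepsilon^{d/2}$. Sum over the centres, let $\varepsilon\to0$, and exhaust $M$ by compact sets. ∎

**Theorem 3.** *Let $M$ be any $d$-dimensional exponential family on $N$ states. For all $0<\varepsilon\le1$ and $n\ge1$,*
$$V(M)\le A,\qquad\mathcal N(M,\varepsilon)\le A\,\varepsilon^{-d/2},\qquad R_n(M)\le\frac d2\log n+\log A,$$
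*where $A=N^{d(5\log_2N+29)}$. One may take $A=N^{16d}$ if all members of $M$ are reversible, and $A=(N^{30}B)^d$ if the $F_i$ take integer values in $[-B,B]$.*

*Proof.* Combine Theorems 1 and 2 with Lemma 5, taking $\varepsilon=1/n$ in (4). Since $6\le N^3$ and $\log N+1\le3\log N$, all three bounds hold with $A=KN^{14d}$. ∎

## 6 Long e-geodesics

The extra logarithm in the exponent of Theorem 3 cannot be removed.

**Theorem 4.** *For each $\delta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $1\le d\le N^{1-\delta}$, then some $d$-dimensional exponential family $M$ on at most $N$ states satisfies*
$$\log V(M)\ge cd\log^2N,$$
$$R_n(M)\ge\frac d2\log n+cd\log^2N\qquad\text{for all } n\ge N,$$
$$\log\mathcal N(M,\varepsilon)\ge\frac d2\log\frac1\varepsilon+cd\log^2N\qquad\text{for all } 0<\varepsilon\le1/N.$$

We use the following result of Carstensen [10] and Mulmuley and Shah [11]. A detailed proof is given in [12, Theorem 1].

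> There is $c_0>0$ such that, for every sufficiently large $\nu$, there is a directed acyclic graph with at most $\nu$ vertices, a source $s$, a sink $s'$ and edge costs $a(e)+\lambda b(e)$, for which the least cost of a path from $s$ to $s'$ is a piecewise linear function of $\lambda$ with at least $\nu^{c_0\log\nu}$ breakpoints.

*Proof of Theorem 4.* Take such a graph with $\nu=\lfloor N^{\delta/2}\rfloor$, and let $m$ be its number of breakpoints.

*The family.* We first make all paths equally long. Take vertices $(v,k)$ for $0\le k\le\nu$. For each edge $u\to v$, take the edges $(u,k)\to(v,k+1)$ with the same cost, and add edges $(s',k)\to(s',k+1)$ of cost zero. Keep only the vertices and edges lying on paths from $(s,0)$ to $(s',\nu)$. These paths correspond bijectively to the original ones. We call the result the *layering* of the graph.

Join $d$ copies of the layering in a ring, identifying the end of each copy with the start of the next. The resulting graph is strongly connected and has at most $d\nu^2\le N$ vertices. Every return to the start $o$ of the first copy takes exactly $p=d\nu\le N/2$ steps. We call such a return a *lap*.

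On the $i$th copy put $f_\theta(e)=-\beta a(e)-\theta^ib(e)$, where $\beta$ will be large. For a path $\gamma$ through one copy, let $a(\gamma)$ and $b(\gamma)$ be the sums over its edges, and set
$$P_t(\gamma)=\frac{e^{-\beta a(\gamma)-tb(\gamma)}}{Z(t)},$$
with $Z(t)$ the normalizing constant. The probability of a lap under $w_\theta$ is $\exp(\sum f_\theta-p\psi(\theta))$, because $\kappa_\theta$ telescopes. Summing over laps gives

$$\psi(\theta)=\frac1p\sum_{i=1}^d\log Z(\theta^i). \tag{5}$$

It also follows that successive passages through the copies are independent, with law $P_{\theta^i}$ in the $i$th copy. The Hessian of (5) is positive definite, so the family has dimension $d$, and
$$V(M)=p^{-d/2}L^d,\qquad L=\int_{\mathbb R}\sqrt{\operatorname{Var}_{P_t}b}\;dt .$$

*The choice of $\beta$.* Let $\lambda_1<\dots<\lambda_m$ be the breakpoints and $\sigma_0>\dots>\sigma_m$ the slopes of the least cost. Let $\Gamma_j$ be the set of optimal paths at $\lambda_j$. On $\Gamma_j$ the variable
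$$Y_j=\frac{b-\sigma_j}{\sigma_{j-1}-\sigma_j}$$
takes values in $[0,1]$, including both $0$ and $1$. In particular, a path belongs to at most two of the sets $\Gamma_j$.

As $\beta\to\infty$, the law $P_{\beta\lambda_j+z}$ converges to the law proportional to $e^{-zb}$ on $\Gamma_j$, uniformly for bounded $z$. Under this limit law, $Y_j$ has variance at most $1/4$, and its mean decreases from $1$ to $0$ as $z$ runs through $\mathbb R$. We can therefore fix $\beta$ so large that, for each $j$ and each $u\in[\frac13,\frac23]$, there is a parameter $t=t(j,u)$ with

$$\mathbb E_{P_t}Y_j=u,\qquad\operatorname{Var}_{P_t}Y_j\le1,\qquad P_t(\Gamma_j)\ge1-\frac1m . \tag{6}$$

*The volume.* The mean of $b$ is strictly decreasing in $t$. Hence the intervals $\{t(j,u)\mid\frac13\le u\le\frac23\}$ are disjoint for different $j$. On the $j$th interval,
$$\Big|\frac{du}{dt}\Big|=|\operatorname{Cov}(Y_j,b)|\le\sqrt{\operatorname{Var}b}.$$
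Each interval thus contributes at least $1/3$ to $L$, and

$$\log V(M)\ge d\Big(\log m-\frac12\log p-\log3\Big). \tag{7}$$

*The redundancy.* Choose the $\theta^i$ independently, each of the form $t(\mathsf j,\mathsf u)$ with $(\mathsf j,\mathsf u)$ uniform on $\{1,\dots,m\}\times[\frac13,\frac23]$. The minimax redundancy is at least the mutual information $I(\theta;X^n)$.

For $n\ge N\ge2p$, the sequence $X^n$ contains $r=\lfloor n/p\rfloor-1\ge n/(3p)$ complete laps after its first visit to $o$. By data processing and independence of the copies,
$$R_n(M)\ge d\,I(\mathsf j,\mathsf u;\gamma_1,\dots,\gamma_r),$$
where the $\gamma_k$ are conditionally independent with law $P_{t(\mathsf j,\mathsf u)}$.

By (6), the event $\gamma_1\in\Gamma_{\mathsf j}$ fails with probability at most $1/m$. When it holds, $\gamma_1$ leaves at most two possibilities for $\mathsf j$. Hence
$$H(\mathsf j|\gamma_1)\le2\log2+\frac{\log m}m\le2 .$$
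Given $\mathsf j$, the sample mean of $Y_{\mathsf j}$ estimates $\mathsf u$ with mean squared error at most $1/r$. The Gaussian bound on differential entropy gives
$$I(\mathsf u;\gamma_1,\dots,\gamma_r\,|\,\mathsf j)\ge\log\frac13-\frac12\log\frac{2\pi e}r\ge\frac12\log r-3 .$$
By the chain rule,

$$R_n(M)\ge\frac d2\log n+d\Big(\log m-\frac12\log(3p)-5\Big). \tag{8}$$

Since $\log m\ge c_0\log^2\nu$ and $p\le N$, inequalities (7) and (8) prove the first two assertions. The third follows from (8) and (4) with $n=\lceil1/\varepsilon\rceil$. ∎

Theorems 3 and 4 together answer our question.

**Corollary 1.** *Fix $\delta\in(0,1)$. Let $N$ be large, $1\le d\le N^{1-\delta}$, $n\ge N$ and $0<\varepsilon\le1/N$. Over all $d$-dimensional exponential families on at most $N$ states, the supremum of each of*
$$\log V(M),\qquad R_n(M)-\frac d2\log n,\qquad\log\mathcal N(M,\varepsilon)-\frac d2\log\frac1\varepsilon$$
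*is $\Theta(d\log^2N)$. The implied constants depend only on $\delta$.*

**Corollary 2.** *Among strictly positive kernels on $N$ states, the supremum of the lengths of e-geodesics is $N^{\Theta(\log N)}$. Among reversible ones it is $N^{\Theta(1)}$.*

*Proof.* The upper bounds are in Theorem 3, and the reversible lower bound is Example 1.

For the general lower bound, take the family of Theorem 4 with $d=1$, and add states to make their number $N$. Put $C=-\Lambda$ and $F_1=0$ on all pairs that are not edges. As $\Lambda\to\infty$, the defining matrix tends to the direct sum of the original matrix and a zero matrix. The Perron root of this limit is algebraically simple, so $\psi''$ converges pointwise to its original value. By Fatou's lemma, the lower limit of the lengths is at least the original length. ∎

In particular, there are two strictly positive kernels whose m-geodesic has length at most $\pi$ and whose e-geodesic has length at least $N^{c\log N}$.

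## 7 Stationary distributions

One may also measure an e-geodesic by the motion of its stationary distribution. Let $\mathcal T(N)$ be the supremum of
$$\int_{\mathbb R}\sum_x\Big|\frac d{dt}p_{w_t}(x)\Big|\,dt$$
over e-geodesics on at most $N$ states. For i.i.d. families this integral is at most the Fisher length. For Markov chains, a bound like that of Theorem 3 would settle a major open problem.

A *branching program* is a directed acyclic graph with a source and a sink, whose edges are labelled by variables or real constants. It computes the sum, over source-to-sink paths, of the products of their labels. Valiant's permanent versus determinant conjecture is equivalent to the statement that the permanent has no branching programs of polynomial size. The following argument adapts the one Koiran used for the real $\tau$-conjecture [16].

**Theorem 5.** *If the permanent has branching programs of polynomial size, then $\mathcal T(N)\ge2^{N^c}$ for some $c>0$ and all large $N$. Hence a bound $\mathcal T(N)\le N^{O(\log N)}$ would prove Valiant's conjecture over $\mathbb R$.*

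*Proof.* With indices $0\le i,j<k$, consider
$$H_k=\sum_{a\in\{0,1\}^k}\ \prod_i(1-a_i+a_ix_i)\prod_{i,j}(1-a_ia_j+a_ia_jy_{ij}).$$
By Valiant's completeness theorem [15], a Boolean sum of a polynomial-size formula is obtained from a permanent of polynomial size by substituting variables and constants. Under our hypothesis, $H_k$ therefore has a branching program of size $k^{O(1)}$.

Substitute $x_0=-e^t$, $x_i=e^{2^it}$ for $i\ge1$, and $y_{ij}=\exp(-2^{i+j+1})$. The program now computes
$$G(t)=\sum_{l=0}^{2^k-1}(-1)^le^{lt-2l^2}.$$
At $t=4l$ the $l$th term outweighs all the others together, since $2\sum_{j\ge1}e^{-2j^2}<1$. So $G(4l)$ has sign $(-1)^l$ for $0\le l<2^k$.

Every nonzero label has the form $\pm e^{a+bt}$. Delete the zero labels, and double each vertex so as to record the sign of the product so far. This gives $G=Z_+-Z_-$, where $Z_+$ and $Z_-$ are computed by programs with positive labels $e^{a+bt}$. Both are nonzero, since $G$ takes both signs.

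Form the layerings of the two programs with a common length $\nu=k^{O(1)}$, giving the padding edges label $1$. Close each into a ring of its own. As in (5), the two rings have Perron roots $Z_\pm(t)^{1/\nu}$. Join the rings by one edge in each direction, with label $e^{-\Lambda}$. The logarithms of the labels define an e-geodesic on $k^{O(1)}$ states.

Fix $t=4l$ and let $\Lambda\to\infty$. The limit matrix is block diagonal with an algebraically simple Perron root, so the Perron eigenprojection converges. Its diagonal is $p_{w_t}$. The stationary mass of the first ring therefore tends to $1$ for even $l$ and to $0$ for odd $l$. For large $\Lambda$, the integral defining $\mathcal T$ is at least $2^k-1$. Since $\mathcal T$ is nondecreasing, the theorem follows. ∎

## 8 Remaining subjects

The following questions are not settled here.

- The constant in the exponent of Corollary 2, and the exact power of $N$ for reversible chains.
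- The largest volume when $d=N^{1-o(1)}$.
- The redundancy under arbitrary initial states. Stationarity is used in (4), and the divergence rate gives little weight to rarely visited states.
- The class of graphs $(\mathcal X,\mathcal E)$ on which all e-geodesics have polynomial length.
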